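# Mixed equilibrium problems and convergence thresholds for non-Euclidean kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid scheme of Yao, Noor, Zainab and Liou uses the resolvent $S_r$ generated by a $\sigma$-strongly convex kernel with $\nu$-Lipschitz derivative. Their convergence theorem assumes that $S_r$ is firmly nonexpansive. We show that, for every $\nu>\sigma$ and all admissible control sequences, deleting this assumption allows geometric divergence in the plane, even without nonexpansive mappings. We then measure how much strong monotonicity can replace it. Put $\varepsilon=(\nu-\sigma)/(\nu+\sigma)$ and $t=2r\rho/(\nu+\sigma)$, where $\rho$ is the modulus of strong monotonicity. The full scheme converges for all consistent data if and only if $t\ge\varepsilon^2/2$. Without nonexpansive mappings, and for periodic relaxation parameters $\beta_n$, we determine the order of the threshold as $\varepsilon\to0$. It is $\varepsilon^4$ if some fixed number of consecutive steps $1-\beta_n$ always sum to one. Otherwise it is $\varepsilon^2$, with an explicit leading coefficient. For $\beta_n\equiv1/2$ the threshold is asymptotic to $3\varepsilon^4/32$.

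*Keywords:* Mixed equilibrium problem; Hybrid iterative scheme; Bregman resolvent; Relaxation; Lower bound

## 1. Introduction

Equilibrium problems [1] give a common form to variational inequalities, saddle point problems and convex minimization. The auxiliary principle [2] solves them through a sequence of problems regularized by a strongly convex kernel $K$. For $K=\frac12\|\cdot\|^2$ the resulting resolvent is firmly nonexpansive [3], so it combines well with fixed point methods. Ceng and Yao [4] brought general kernels into such combinations. Yao, Noor, Zainab and Liou [5] used them to minimize a function over the points that solve an equilibrium problem and are fixed by infinitely many nonexpansive mappings.

Let $H$ be a real Hilbert space, let $\varphi:H\to\mathbb R$ be convex and lower semicontinuous, and let $\Theta:H\times H\to\mathbb R$ vanish on the diagonal. We write $\Omega$ for the set of solutions $x^*$ of
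$$\text{MEP:}\qquad \Theta(x^*,y)+\varphi(y)-\varphi(x^*)\ge0,\quad\forall y\in H.$$
Theorem 3.1 and Corollary 3.1 of [5] allow a general kernel, but assume that its resolvent $S_r$ is firmly nonexpansive. In this paper we ask how far that assumption can be weakened.

There is reason to hope that it is unnecessary. Iterating $S_r$ is the Bregman proximal point method, which converges without it [6,7], and one may also average $K'(x_n)$ with $K'(S_rx_n)$ [8]. The scheme of [5], however, averages $x_n$ with $S_rx_n$. A Bregman distance need not be convex in its second argument [9], so the usual proof does not cover this step.

We prove three results, with $\varepsilon$ and $t$ as in the abstract.

- The full scheme converges for all consistent data exactly when $t\ge\varepsilon^2/2$ (Theorem 3.1).
- Averaging alone can cause geometric divergence, for every $\varepsilon>0$ and all admissible control sequences (Theorem 3.2).
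- Without nonexpansive mappings and with periodic relaxation, the threshold on $t$ as $\varepsilon\to0$ depends on an arithmetic property of the steps (Theorem 3.3). For example, it is asymptotic to $\varepsilon^2/24$ for $\beta_n\equiv1/3$ and to $3\varepsilon^4/32$ for $\beta_n\equiv1/2$.

The closest counterexamples known to us concern other methods. Bolte and Pauwels [10] found a bounded, nonconvergent mirror descent sequence for a Legendre kernel on a square. Our kernels are defined on the whole space and have Hessians arbitrarily close to the identity. Goujaud, Taylor and Dieuleveut [11] constructed stable cycles of the heavy-ball method by interpolation at roots of unity, and we borrow this idea in Lemmas 3.2 and 3.3. Our upper bounds are energy estimates in the spirit of [12]. We know of no earlier sharp threshold for the averaging step studied here.

## 2. Preliminaries

The conditions on $\Theta$ in [5] are:

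(H1) $\Theta(x,y)+\Theta(y,x)\le0$;

(H2) $\Theta(\cdot,y)$ is concave and upper semicontinuous;

(H3) $\Theta(x,\cdot)$ is convex.

We say that $\Theta$ has *modulus* $\rho>0$ if $\Theta(x,y)+\Theta(y,x)\le-\rho\|x-y\|^2$ for all $x,y$. Then $\Omega$ has at most one point.

Fix $0<\sigma<\nu$ and $r>0$. A *kernel* is a $\sigma$-strongly convex function $K:H\to\mathbb R$ with $\nu$-Lipschitz derivative. The point $y=S_rx$ is the solution of
$$\Theta(y,z)+\varphi(z)-\varphi(y)+\tfrac1r\langle K'(y)-K'(x),z-y\rangle\ge0,\quad\forall z\in H. \tag{1}$$
We always assume that (1) is solvable for every $x$. Our convergence proofs need neither (H2), (H3) nor the weak-to-strong continuity of $K'$ imposed in [5].

Multiplying $K$ by $2/(\nu+\sigma)$, multiplying $\Theta$ and $\varphi$ by $2r/(\nu+\sigma)$, and replacing $r$ by $1$ leaves $S=S_r$ unchanged. We use this normalization throughout. The modulus of $\Theta$ becomes $t$, and the kernels are exactly the functions
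$$K=\tfrac12\|\cdot\|^2+\varepsilon P\quad\text{with } p:=P'\text{ nonexpansive},$$
where
$$\varepsilon=\frac{\nu-\sigma}{\nu+\sigma},\qquad t=\frac{2r\rho}{\nu+\sigma}.$$

**Lemma 2.1.** *Let $\Theta$ have modulus $t$. Put $y=Sx$ and $v=K'(x)-K'(y)$, and define $y',v'$ from $x'$ in the same way. Then*
$$\langle v-v',y-y'\rangle\ge t\|y-y'\|^2,\qquad \|y-y'\|\le\frac{1+\varepsilon}{1-\varepsilon}\|x-x'\|. \tag{2}$$
*If $x'\in\Omega$, then $y'=x'$ and $v'=0$.*

**Proof.** Add (1) for $(x,y)$ with $z=y'$ to (1) for $(x',y')$ with $z=y$. This gives the first inequality. It implies
$$\langle K'(y)-K'(y'),y-y'\rangle\le\langle K'(x)-K'(x'),y-y'\rangle,$$
which gives the second. In particular, (1) has only one solution, and the last assertion follows. □

All our examples are of the following type.

**Lemma 2.2.** *Let $\dim H<\infty$, and let $M$ be linear with $\langle Mx,x\rangle\ge t\|x\|^2$, where $t>0$. Put $\Theta_M(x,y)=\langle Mx,y-x\rangle$ and $\varphi=0$. Then $\Theta_M$ has modulus $t$, satisfies (H1)–(H3), and $\Omega=\{0\}$. For every kernel, $Sx$ is the unique solution $y$ of*
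$$x-y+\varepsilon\big(p(x)-p(y)\big)=My. \tag{3}$$
*Moreover, the continuity and coercivity hypotheses (i) and (ii) of [5, Theorem 3.1] hold.*

**Proof.** The assertions about $\Theta_M$ are immediate, and (1) reduces to (3). Equation (3) is uniquely solvable because $\varepsilon(I+M)^{-1}p$ is a contraction. Hypothesis (i) is automatic in finite dimension. Hypothesis (ii) holds because the left side of (1), with $z=0$, tends to $-\infty$ as $\|y\|\to\infty$. □

We identify $\mathbb R^2$ with $\mathbb C$. If $M$ is multiplication by a complex number with positive real part, then $\Theta_M$ has modulus $\operatorname{Re}M$. Open discs are denoted by $B(z,\varrho)$.

**Lemma 2.3.** (See [13,14].) *Let $E\subset H$, $P:E\to\mathbb R$ and $p:E\to H$. Suppose that, for all $z,z'\in E$,*
$$\Big|P(z)-P(z')-\tfrac12\langle p(z)+p(z'),z-z'\rangle\Big|+\tfrac14\|p(z)-p(z')\|^2\le\tfrac14\|z-z'\|^2. \tag{4}$$
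*Then $P$ extends to a differentiable function on $H$ whose gradient is nonexpansive and agrees with $p$ on $E$.*

## 3. Iterative scheme and convergence thresholds

Let $W_n$ be the $W$-mapping generated by nonexpansive mappings $T_1,T_2,\dots$ and positive weights with $\sup_i\lambda_i<1$, as in [5], and put $W_0=W_1$. We need two consequences of its definition. First, $W_n=\lambda_1V_n+(1-\lambda_1)I$, where $V_n$ is nonexpansive and fixes every common fixed point of the $T_i$. Second, $V_n=T_1$ when $T_i=I$ for all $i\ge2$.

Sequences $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ are *admissible* if
$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad0<\liminf\beta_n\le\limsup\beta_n<1.$$
We write $\theta_n=1-\beta_n$, $s_0=0$ and $s_{n+1}=s_n+\theta_n$.

**Algorithm 3.1.** (See [5].) Let $u\in H$ and $\mu,\gamma>0$. Let $f$ be a contraction and $A$ a strongly positive bounded linear operator. Starting from $x_0\in H$, put
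$$y_n=Sx_n,\qquad x_{n+1}=\beta_nx_n+\theta_nW_ny_n+e_n, \tag{5}$$
where $e_n=\alpha_n\big(u+\gamma f(x_n)-(I+\mu A)W_ny_n\big)$.

The data are *consistent* if some $x^*\in\Omega$ is fixed by every $T_i$. When $\Theta$ has a positive modulus, $x^*$ is the only feasible point of the optimization problem in [5], and hence its solution. By (2),
$$\|e_n\|\le C\alpha_n(1+\|x_n-x^*\|). \tag{6}$$

We begin with the full scheme.

**Theorem 3.1.** *Fix $\varepsilon\in(0,1)$, $t>0$ and admissible control sequences. Algorithm 3.1 converges strongly to $x^*$ for all consistent data of modulus $t$ and all starting points if and only if $t\ge\varepsilon^2/2$. In the original variables, this condition is*
$$r\rho\ge\frac{(\nu-\sigma)^2}{4(\nu+\sigma)}.$$

**Proof.** **Step 1.** Let $t\ge\varepsilon^2/2$, and translate so that $x^*=0$. For $y=Sx$ and $d=y-x$, Lemma 2.1 gives
$$t\|y\|^2\le\tfrac12\big(\|x\|^2-\|y\|^2-\|d\|^2\big)+\varepsilon\|d\|\|y\|.$$
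Hence $\|y\|^2\le\|x\|^2-(\|d\|-\varepsilon\|y\|)^2$. We also have $\|W_ny\|^2\le\|y\|^2-(1-\lambda_1)\|y-W_ny\|^2$. Therefore
$$\begin{aligned}\|\beta_nx+\theta_nW_ny\|^2\le\|x\|^2&-\theta_n(\|d\|-\varepsilon\|y\|)^2\\&-\theta_n(1-\lambda_1)\|y-W_ny\|^2-\beta_n\theta_n\|x-W_ny\|^2.\end{aligned}$$
The last two subtracted terms together dominate a fixed multiple of $\|d\|^2$. All three thus dominate a fixed multiple of $(\|d\|+\|y\|)^2\ge\|x\|^2$. By (6),
$$\|x_{n+1}\|\le(1-c+C\alpha_n)\|x_n\|+C\alpha_n$$
with $c>0$, and so $x_n\to0$.

**Step 2.** Let $t<\varepsilon^2/2$. Choose $z\in\mathbb C$ with $|z|=1$ and $|z-1|=\varepsilon$. Let $R$ be the orthogonal reflection with $R(z-1)=\varepsilon$, and take $p=R$. Then $\operatorname{Re}\,(I+\varepsilon R)(z-1)=\varepsilon^2/2$.

For small $\delta>0$, put $x_0=(1-\delta)z$. The complex number $M=(I+\varepsilon R)(x_0-1)$ has $\operatorname{Re}M>t$. For $\Theta_M$, the map $S$ is real linear and $Sx_0=1$.

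Put $w=(1+\delta)x_0$, so that $|w|<1$. For $\lambda_1$ close to $1$, multiplication by $(w-1+\lambda_1)/\lambda_1$ is a contraction $T_1$. With $T_i=I$ for $i\ge2$, the map $W_n$ is multiplication by $w$. Taking $u=0$, $f=0$ and $A=I$, we obtain
$$x_{n+1}=\big(1+\delta\theta_n-(1+\mu)(1+\delta)\alpha_n\big)x_n.$$
Choose $\mu$ so that no factor vanishes. Then $|x_n|\to\infty$. □

**Remark 3.1.** The positive part goes beyond [5]. Take $H=\mathbb R$ and $M=t$, with $K''=1-\varepsilon$ on $(-\infty,1)$ and $K''=1+\varepsilon$ on $(1,\infty)$. Just to the right of $1$, the slope of $S$ is $(1+\varepsilon)/(1-\varepsilon+t)$. Thus $S$ need not even be nonexpansive when $t<2\varepsilon$.

**From now on $W_n=I$**, as in [5, Corollary 3.1]. The next lemma shows that a small change in the kernel can deflect a straight orbit sideways.

**Lemma 3.1.** *Let $0<a\le1/2$, $0<\varepsilon\le1/3$ and $\theta_n\in[a,1-a]$. There is a real function $\Phi\in C^\infty(\mathbb C)$, supported in $B(i,a/4)$ and with $\|\Phi''\|\le1$, such that the unique solution of*
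$$\xi_0=0,\quad \eta_n=\xi_n+i+\varepsilon\big(\Phi'(\xi_n)-\Phi'(\eta_n)\big),\quad \xi_{n+1}=\beta_n\xi_n+\theta_n\eta_n \tag{7}$$
*satisfies, for all $n\ge0$,*
$$|\xi_n-is_n|\le\frac a{16},\qquad|\eta_n-i(s_n+1)|\le\frac a{16},\qquad\operatorname{Re}\xi_{n+1}\ge c_1\varepsilon^2.$$
*Here $c_1>0$ depends only on $a$.*

**Proof.** Multiplying linear functions by a cutoff gives an absolute constant $c_0\in(0,1/8]$ with the following property. If $|e|\le c_0\varrho$, there is a smooth function supported in $B(z,\varrho)$, with Hessian norm at most $1/2$ and gradient $e$ on $B(z,\varrho/2)$. We call it a bump with gradient $e$.

If $|s_n-1|\ge a/32$ for all $n$, put $m=\infty$, $\kappa=0$, $\varrho=a/32$ and $\Phi_1=0$.

Otherwise there is a unique $m\ge1$ with $|s_m-1|<a/32$. Choose $\kappa=\pm c_0a/4$ with $\kappa(1-s_m)\ge0$, and put $\varrho=a\varepsilon|\kappa|$. Let $\Phi_1$ be a bump on $B(i,a/4)$ with gradient $-i\kappa$.

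In both cases, put $q=c_0\varrho$ and $z=i+\varepsilon(q+i\kappa)$. Let $\Phi_2$ be a bump on $B(z,\varrho)\subset B(i,a/8)$ with gradient $-q$, and set $\Phi=\Phi_1+\Phi_2$. We claim that the solution of (7) is
$$\xi_n=is_n+\varepsilon\theta_0(q+i\kappa)-\begin{cases}0,&1\le n\le m,\\ i\varepsilon\theta_m\kappa,&n>m,\end{cases}$$
with $\eta_0=z$, $\eta_m=\xi_m+i-i\varepsilon\kappa$, and $\eta_n=\xi_n+i$ for all other $n$.

These points satisfy the stated estimates. Also $\Phi'(\eta_0)=-q-i\kappa$. If $m<\infty$, then $\xi_m\in B(i,a/8)$ and
$$|\operatorname{Im}(z-\xi_m)|=|1-s_m+\varepsilon\beta_0\kappa|\ge\varrho,$$
so $\Phi'(\xi_m)=-i\kappa$. Comparison of imaginary parts shows that all the other points lie outside the support of $\Phi$. Substitution now verifies (7). □

Repeating this deflection along a spiral gives divergence.

**Theorem 3.2.** *Let $\varepsilon\in(0,1)$, and let the control sequences be admissible, with $\beta_n\in[a,1-a]$ for large $n$ and some $a>0$. Let $u,f,A,\mu,\gamma$ be given on $\mathbb R^2$, and suppose that*
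$$L:=\sup_n\alpha_n\big(\|I+\mu A\|+\gamma\operatorname{Lip}f\big)<1.$$
*There are a $C^\infty$ kernel, a bifunction $\Theta_M$ of modulus $c\varepsilon^4$ and a starting point such that Algorithm 3.1, with $W_n=I$, satisfies*
$$\|x_n\|\ge\exp(c\varepsilon^4n)\quad\text{for all large }n.$$
*The constant $c>0$ depends only on $a$ and $L$.*

For any admissible $\{\alpha_n\}$, we can arrange $L<1$ by taking $f=0$, $A=I$ and $\mu,\gamma$ small. By Lemma 2.2, all hypotheses of [5, Theorem 3.1] then hold except firm nonexpansiveness.

**Proof.** Replacing $\varepsilon$ by $\varepsilon/3$, we may assume $\varepsilon\le1/3$. Put
$$N=\lceil4/a\rceil,\qquad\omega=c_2\varepsilon^2,\qquad M=\omega^2-i\omega,$$
where $c_2>0$ will be small in terms of $a$ and $L$. For every kernel, (2) gives $|Sx|\le2|x|$. We can therefore choose $n_0$, independently of the kernel, such that $\theta_n\in[a,1-a]$ and $|e_n|\le\omega^2(1+|x_n|)$ for $n\ge n_0$. Put $n_j=n_0+jN$ and $x_{n_0}=1$.

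**Step 1.** We construct the orbit in blocks of $N$ steps.

Suppose that $z=x_{n_j}$ is known and $|z|\ge1$. Apply Lemma 3.1 to $\{\theta_{n_j+n}\}_{n\ge0}$, obtaining $\Phi_j$. Define
$$P_j\big(z(1+\omega\xi)\big)=\omega^2|z|^2\Phi_j(\xi).$$
Its gradient at this point is $\omega z\Phi_j'(\xi)$, and $\|P_j''\|\le1$. Run $N$ steps of (5) with $P=P_j$, and write
$$x_{n_j+n}=z(1+\omega\tilde\xi_n),\qquad y_{n_j+n}=z(1+\omega\tilde\eta_n).$$
Dividing (3) and (5) by $\omega z$ gives the two recursions in (7), with errors at most $2\omega(1+|\tilde\eta_n|)$ and $2\omega(1+|\tilde\xi_n|)$. Since $\varepsilon\Phi_j'$ is $\frac13$-Lipschitz, induction over the block gives
$$\tilde\xi_n=\xi_n+O(\omega),\qquad\tilde\eta_n=\eta_n+O(\omega),$$
with constants depending only on $a$.

Put $Z_0=0$, and assign to $z(1+\omega\xi)$ the logarithmic coordinate
$$Z=Z_j+\omega^{-1}\operatorname{Log}(1+\omega\xi).$$
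Let $Z_{j+1}$ be the coordinate of $x_{n_{j+1}}$. A point with coordinate $Z$ equals $e^{\omega Z}$, and $Z=Z_j+\xi+O(\omega)$ for bounded $\xi$.

For small $c_2$, the accumulated errors are below $\min\{a/16,c_1\varepsilon^2/2\}$. With $s_n$ measured from the start of the block, we obtain:

- $|Z_{j+1}-Z_j-is_N|\le a/8$ and $\operatorname{Re}(Z_{j+1}-Z_j)\ge c_1\varepsilon^2/2$;
- for $n<N$, the coordinates of $x_{n_j+n}$ and $y_{n_j+n}$ are within $a/8$ of $Z_j+is_n$ and $Z_j+i(s_n+1)$, respectively;
- the coordinates of $\operatorname{supp}P_j$ are within $5a/16$ of $Z_j+i$.

In particular $|x_{n_{j+1}}|\ge1$, so the construction continues.

**Step 2.** We show that $\operatorname{supp}P_j$ meets neither the iterates nor the support belonging to another block.

Since $4\le s_N\le N$, each increment of $\operatorname{Im}Z_j$ lies in $[3,N+1]$. The iterates of block $j$ satisfy
$$\operatorname{Im}Z_j-a/8\le\operatorname{Im}Z\le\operatorname{Im}Z_{j+1}+1-3a/4.$$
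Their coordinates lie above the earlier supports and below the later ones. The coordinates of different supports are also disjoint.

An intersection could therefore arise only from two coordinates that differ by a nonzero multiple of $2\pi i/\omega$. For small $\omega$, their blocks $j,j'$ would satisfy $|j-j'|\ge1/(N\omega)$. Then
$$|\operatorname{Re}(Z_j-Z_{j'})|\ge\frac{c_1}{2Nc_2}>1$$
if $c_2$ is small. This is impossible, because all coordinates in block $j$ satisfy $|\operatorname{Re}(Z-Z_j)|\le1/2$.

The supports tend to infinity, so $P=\sum_jP_j$ is smooth and $\|P''\|\le1$. The constructed sequence is an orbit for this single kernel from time $n_0$ onward. It satisfies $|x_{n_j}|\ge\exp(jc_1c_2\varepsilon^4/2)$, and the iterates within a block have comparable norms.

**Step 3.** We choose $x_0$.

Equation (3) gives $(1-\varepsilon)|x-Sx|\le|M||Sx|$, so $|x-Sx|\le6\omega|x|$. The continuous map $\Psi_n:x_n\mapsto x_{n+1}$ thus satisfies
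$$|\Psi_n(x)-x|\le\big(6\omega+L(1+6\omega)\big)|x|+C.$$
The coefficient is less than $1$ for small $c_2$. Brouwer's theorem, applied to $x\mapsto z+x-\Psi_n(x)$ on a large disc, shows that $\Psi_n$ takes every value $z$. Hence some $x_0$ leads to $x_{n_0}=1$. Since $\operatorname{Re}M=c_2^2\varepsilon^4$, the theorem follows. □

For a sequence $\beta=\{\beta_n\}$, define the *threshold* $\tau_\beta(\varepsilon)$ as the infimum of the numbers $t>0$ with this property: Algorithm 3.1 with $W_n=I$ converges strongly to $x^*$ in every Hilbert space, for all consistent data of modulus $t$, all admissible $\{\alpha_n\}$ and all $x_0$. Theorems 3.1 and 3.2 give
$$c\varepsilon^4\le\tau_\beta(\varepsilon)\le\varepsilon^2/2 \tag{8}$$
for every admissible $\beta$, with $c=c(\beta)>0$. We shall see that both orders occur.

Now let $\beta$ have period $k$, and extend $\theta_n,s_n$ to $n\in\mathbb Z$. Put
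$$\ell=s_k,\qquad b=1-\frac1{2\ell}\sum_{n=0}^{k-1}\theta_n^2,\qquad w(s)=\sum_{n:\ s-1<s_n\le s}\theta_n,$$
$$\Gamma=\min_{\bar w\in\mathbb R}\frac1\ell\int_0^\ell|w(s)-\bar w|\,ds.$$
The step function $w$ has period $\ell$ and takes values in $[0,2]$. The minimum is attained at a median $\bar w$ of $w$.

The sharp lower bounds come from cycles.

**Lemma 3.2.** *Let $\beta$ be periodic, and let $H,M,t$ be as in Lemma 2.2. Let $(\bar x_n,\bar y_n)$ be periodic, with $\bar x_0\ne0$ and $\bar x_{n+1}=\beta_n\bar x_n+\theta_n\bar y_n$. Suppose that values $P,p$ are assigned to these points so that (3) holds for each pair $(\bar x_n,\bar y_n)$ and (4) is strict for distinct points.*

*Then there is a $C^\infty$ kernel for which $x_n-\bar x_n\to0$ whenever $\|x_0-\bar x_0\|$ and $\sup_n\alpha_n$ are small enough. In particular, $\tau_\beta(\varepsilon)\ge t$.*

**Proof.** On a small ball about each point, extend $P$ by the affine function with the assigned value and gradient. Condition (4) holds within each ball, and it holds between different balls by strictness. Apply Lemma 2.3, and convolve with an even mollifier of small support. We obtain a smooth $P$ that is affine near each point and has the assigned gradient there.

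By (3), $Sx=\bar y_n+(I+M)^{-1}(x-\bar x_n)$ near $\bar x_n$. Since $\|(I+M)^{-1}\|\le1/(1+t)$, there is $q<1$ such that
$$\|x_{n+1}-\bar x_{n+1}\|\le q\|x_n-\bar x_n\|+C\alpha_n$$
as long as $x_n$ is near $\bar x_n$. The assertion follows by induction. □

**Lemma 3.3.** *Let $\{g_n\}\subset\mathbb C$ have period $k$. For small $\omega,\varepsilon>0$ there are $M\in\mathbb C$ and sequences with $(x_{n+k},y_{n+k})=e^{i\omega\ell}(x_n,y_n)$ such that*
$$x_{n+1}=\beta_nx_n+\theta_ny_n,\qquad x_n-y_n+\varepsilon g_ne^{i\omega s_n}=My_n,$$
$$x_n=\omega^{-1}e^{i\omega s_n}+O(\omega+\varepsilon),\qquad y_n=\omega^{-1}e^{i\omega(s_n+1)}+O(\omega+\varepsilon),$$
$$\operatorname{Re}M=\frac{\omega\varepsilon}{\ell}\operatorname{Re}\sum_{n=0}^{k-1}\theta_ng_n-b\omega^2+O\big(\omega^2(\omega+\varepsilon)\big). \tag{9}$$
*The constants and the required smallness depend only on $\beta$ and a bound for $|g_n|$.*

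**Proof.** Write $(1+M)^{-1}=1-\omega\zeta$ with $|\zeta+i|\le1$, and take $x_0=1/\omega$. The recursion becomes
$$x_{n+1}=(1-\omega\theta_n\zeta)x_n+\varepsilon\theta_n(1-\omega\zeta)g_ne^{i\omega s_n}.$$
With sums taken over one period,
$$x_k-\frac{e^{i\omega\ell}}\omega=-\ell(\zeta+i)+\frac\omega2\Big[\big(\ell^2-\textstyle\sum\theta_n^2\big)\zeta^2+\ell^2\Big]+\varepsilon\sum\theta_ng_n+O\big(\omega(\omega+\varepsilon)\big).$$
The left side is a polynomial in $\zeta$. By Rouché's theorem it has a zero $\zeta=-i+O(\omega+\varepsilon)$. Substituting this estimate back gives
$$\zeta=-i+\omega(1-b)+\frac\varepsilon\ell\sum\theta_ng_n+O\big(\omega(\omega+\varepsilon)\big).$$
Now $M=\omega\zeta+\omega^2\zeta^2+O(\omega^3)$ gives (9). For $0\le n<k$, we have $x_n=\omega^{-1}+is_n+O(\omega+\varepsilon)$ and $y_n=x_n+i+O(\omega+\varepsilon)$. The other indices follow by rotation. □

We can now prove the main result.

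**Theorem 3.3.** *Let $\beta$ be a periodic sequence in $(0,1)$. The following hold as $\varepsilon\to0$.*

(i) *If $\Gamma>0$, then*
$$\tau_\beta(\varepsilon)=\Big(\frac{\Gamma^2}{4b}+o(1)\Big)\varepsilon^2.$$

(ii) *We have $\Gamma=0$ if and only if there is an integer $m$ such that $\theta_n+\dots+\theta_{n+m-1}=1$ for all $n$. In this case $c\varepsilon^4\le\tau_\beta(\varepsilon)\le C\varepsilon^4$, with positive constants depending on $\beta$.*

(iii) *If $\beta_n\equiv1/2$, then $\tau_\beta(\varepsilon)=\big(\frac3{32}+o(1)\big)\varepsilon^4$.*

**Proof.** The function $w$ is constant exactly when its jumps cancel, that is, when the measure $\sum_n\theta_n\delta_{s_n}$ is invariant under translation by $1$. This is equivalent to $s_{n+m}=s_n+1$ for a fixed $m$, which proves the first assertion of (ii). The lower bound in (ii) is (8). Steps 1–4 prove the upper bounds, and Steps 5 and 6 prove the remaining lower bounds.

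After a translation and the subtraction of an affine function from $K$, we may assume $x^*=0$, $P(0)=0$ and $p(0)=0$. Let $\varepsilon\le1/3$. We first study orbits with $e_n=0$. Write
$$d_n=y_n-x_n,\qquad\pi_n=p(x_n)-p(y_n),\qquad v_n=\varepsilon\pi_n-d_n,$$
and let $\Delta$ denote the forward difference. Since $S$ is $2$-Lipschitz,
$$\|\pi_n\|\le\|d_n\|\le3\|x_n\|,\qquad\|x_{n+1}\|\le2\|x_n\|,\qquad\|d_{n+1}\|\le4\|d_n\|. \tag{10}$$
For a positive multiple $N$ of $k$ and a sequence $z$, put $\|z\|_N^2=\sum_{0\le n<N}\theta_n\|z_n\|^2$. Set
$$D=\|d\|_N,\qquad Y=\|y\|_N,\qquad E=\varepsilon D+\|x_0\|.$$
In Steps 1–4, the constants $C$ depend only on $\beta$.

**Step 1.** We show that $d_n$ varies slowly.

Put $F_n=\varepsilon(\pi_{n+1}-\beta_n\pi_n)$. Then $\Delta y_n=F_n-\Delta v_n-\theta_nv_n$. The inequality $\langle\Delta v_n,\Delta y_n\rangle\ge0$ from (2) becomes
$$\Big(1-\frac{\theta_n}2\Big)\|\Delta v_n\|^2+\frac{\theta_n}2\big(\|v_{n+1}\|^2-\|v_n\|^2\big)\le\langle\Delta v_n,F_n\rangle. \tag{11}$$
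Bound the right side by $\frac14\|\Delta v_n\|^2+\|F_n\|^2$, divide by $\theta_n$, and sum. Using (10) and $\|v_n\|\ge\frac23\|d_n\|$, we obtain
$$\sum_{n<N+j}\|\Delta d_n\|^2+\|d_{N+j}\|^2\le CE^2\qquad\big(0\le j\le\lceil1/\min_n\theta_n\rceil+2\big). \tag{12}$$

**Step 2.** We derive an energy inequality.

By (2), $\langle d_n,y_n\rangle\le\varepsilon\langle\pi_n,y_n\rangle-t\|y_n\|^2$. Expanding $\|x_n+\theta_nd_n\|^2$ and summing gives
$$\tfrac12\|x_N\|^2+\sum_{n<N}\theta_n\big(1-\tfrac{\theta_n}2\big)\|d_n\|^2+tY^2\le\tfrac12\|x_0\|^2+\varepsilon\sum_{n<N}\theta_n\langle\pi_n,y_n\rangle. \tag{13}$$
Define $G(x)=\langle p(x),x\rangle-P(x)$. Taylor's formula yields
$$\big|G(x)-G(y)-\langle p(x)-p(y),y\rangle\big|\le\tfrac12\|x-y\|^2. \tag{14}$$
Let $X(s)$ be the polygonal path with $X(s_n)=x_n$, so that $X'=d_n$ on $(s_n,s_{n+1})$. By (14), the function $g=G\circ X$ is locally Lipschitz, with $|g|\le\frac12\|X\|^2$ and $|g'|\le\|X'\|\|X\|$ almost everywhere.

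The sequence
$$X(s_n+1)-y_n=\int_{s_n}^{s_n+1}(X'(s)-d_n)\,ds$$
has $\|\cdot\|_N$-norm at most $C\min\{D,E\}$, by (10) and (12). Two applications of (14) now give
$$\sum_{n<N}\theta_n\langle\pi_n,y_n\rangle\le\sum_{n<N}\theta_n\big(g(s_n)-g(s_n+1)\big)+C(EY+D^2).$$
The sum on the right equals $-\int w_Ng'$, where $w_N=\sum_{0\le n<N}\theta_n\mathbf 1_{[s_n,s_n+1)}$. This function is bounded by $2$, vanishes outside $[0,s_N+1]$, and equals $w$ on $[1,s_N)$. The constant $\bar w$ contributes only endpoint values of $g$. Hence that sum is at most
$$\int_0^{s_N}|w-\bar w|\,\|X'\|\,\|X\|\,ds+C\big(\|x_0\|^2+\|x_N\|^2\big).$$

Split the indices into periods $J$. Let $D_J,Y_J$ be the norms defining $D,Y$ restricted to $J$, and put $E_J=\sum_{n\in J}\|\Delta d_n\|\le CD_J$. On the corresponding interval of length $\ell$,
$$\big|\|X'\|-\ell^{-1/2}D_J\big|\le E_J,\qquad\|X\|\le\ell^{-1/2}Y_J+CD_J.$$
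By the Cauchy–Schwarz inequality and (12), the last integral is at most $\Gamma DY+C(EY+D^2)$. Likewise, the sum on the left of (13) is at least $bD^2-CED$.

For small $\varepsilon$, the term $\frac12\|x_N\|^2$ in (13) absorbs $C\varepsilon\|x_N\|^2$. We arrive at
$$(b-C\varepsilon)D^2+tY^2-\varepsilon QDY\le C\|x_0\|\big(\|x_0\|+D+Y\big), \tag{15}$$
where $Q=\Gamma+C\varepsilon$.

**Step 3.** For $\beta_n\equiv1/2$, we show that (15) holds with $Q=\frac3{4\sqrt2}\varepsilon+C\varepsilon^2$.

Here $x_{n+2}-y_n=\frac12\Delta d_n$. The sum of $G(x_n)-G(x_{n+2})$ telescopes, so (14) gives
$$\sum_{n<N}\theta_n\langle\pi_n,y_n\rangle\le\tfrac12\|\Delta d\|_NY+C\big(D^2+\|x_0\|^2+\|x_N\|^2\big). \tag{16}$$
Summing (11) and completing the square gives $\|\Delta v-\frac23F\|_N\le\frac23\|F\|_N+C\|x_0\|$. Since $\Delta d=\varepsilon\Delta\pi-\Delta v$, it follows that
$$\|\Delta d\|_N\le\frac\varepsilon3\Big(\|(\pi_{n+1}-2\pi_n)_n\|_N+\|(2\pi_{n+1}-\pi_n)_n\|_N\Big)+C\|x_0\|.$$

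Put $a_n=p(x_n)-p(x_{n+1})$. Then $\|a_n\|\le\frac12\|d_n\|$ and $\|\pi_n-a_n-a_{n+1}\|\le\frac12\|\Delta d_n\|$. For $|z|=1$ we have $|z-2|=|2z-1|$ and
$$|1+z|^2|2z-1|^2=(2+2\operatorname{Re}z)(5-4\operatorname{Re}z)\le\frac{81}8, \tag{17}$$
with equality when $\operatorname{Re}z=1/8$.

Apply Plancherel's theorem to the finite sequence $a_0,\dots,a_{N+1}$, and use (12). Each of the two norms in parentheses is at most $\frac9{4\sqrt2}D+CE$. Thus
$$\|\Delta d\|_N\le\Big(\frac3{2\sqrt2}\varepsilon+C\varepsilon^2\Big)D+C\|x_0\|.$$
Inserting this in (16), and then in (13), proves the claim.

**Step 4.** We prove convergence when $\varepsilon$ is small and $4t(b-C\varepsilon)>\varepsilon^2Q^2$.

The quadratic form in (15) is then positive definite. Letting $N\to\infty$ gives $\sum_n\|x_n\|^2\le C'\|x_0\|^2$, where $C'$ depends on $\beta,\varepsilon,t$. The same estimate holds from every starting index, because cyclic shifts preserve $b$ and $\Gamma$. Hence
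$$N\|x_N\|^2\le C'\sum_{n<N}\|x_n\|^2\le C'^2\|x_0\|^2.$$
For some fixed $N$, therefore, any $N$ consecutive unperturbed steps at least halve the norm.

Now restore $e_n$. The unperturbed steps are $2$-Lipschitz, so (6) gives
$$\|x_{n+N}\|\le\big(\tfrac12+o(1)\big)\|x_n\|+o(1)\qquad(n\to\infty).$$
Thus $x_n\to0$, and
$$\tau_\beta(\varepsilon)\le\frac{\varepsilon^2Q^2}{4(b-C\varepsilon)}.$$
Since $b=3/4$ in case (iii), all three upper bounds follow.

**Step 5.** We prove the lower bound in (i), using a cycle in $\mathbb R^2$.

Define $\psi$ by $\psi(0)=0$ and $\psi'=-\operatorname{sign}(w-\bar w)$ where $w\ne\bar w$. Since $\bar w$ is a median, we can choose $\psi'\in[-1,1]$ on the remaining set so that $\psi$ has period $\ell$. Then $\psi$ is $1$-Lipschitz, and
$$\sum_{n=0}^{k-1}\theta_n\big(\psi(s_n)-\psi(s_n+1)\big)=-\int_0^\ell w\psi'=\ell\Gamma.$$
Fix $\chi\in(0,1)$. Choose $\omega\sim\varepsilon\chi\Gamma/(2b)$ so that $2\pi/(\omega\ell)$ is an integer. Apply Lemma 3.3 with
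$$g_n=\chi\big(\psi(s_n)-e^{i\omega}\psi(s_n+1)\big).$$
The resulting orbit is periodic, and (9) gives $\operatorname{Re}M\sim\chi^2\Gamma^2\varepsilon^2/(4b)$.

Give $x_n$ the label $s_n$ and $y_n$ the label $s_n+1$, both modulo $2\pi/\omega$. A point $z$ with label $s$ lies within $O(\varepsilon)$ of $z_s=\omega^{-1}e^{i\omega s}$. Assign to it
$$p(z)=\chi\psi(s)e^{i\omega s},\qquad P(z)=\langle p(z),z-z_s\rangle.$$
Distinct labels are separated by a positive constant independent of $\varepsilon$. Hence these assignments are unambiguous for small $\varepsilon$, and (3) holds.

Points with the same label receive their data from one affine function, so (4) is strict for distinct such points. For points $z,z'$ with different labels $s,s'$, the distance $R=|z-z'|$ is bounded below. The values of $P$ are $O(\varepsilon)$, and
$$\langle p(z)+p(z'),z-z'\rangle=O(\omega R^2+\varepsilon).$$
Also, $|\psi(s)-\psi(s')|$ is at most the smaller of $\ell$ and the arc distance between $z_s$ and $z_{s'}$. This gives $|p(z)-p(z')|\le(\chi+o(1))R$, uniformly over all pairs. The left side of (4) is therefore at most $(\chi^2/4+o(1))R^2$.

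For small $\varepsilon$, Lemma 3.2 yields $\tau_\beta(\varepsilon)\ge\operatorname{Re}M$. Let $\varepsilon\to0$ and then $\chi\to1$.

**Step 6.** We prove the lower bound in (iii), using a cycle in $\mathbb C^2=\mathbb R^4$.

Fix $\chi\in(0,1)$ and a root of unity $z\ne\pm1$. Put
$$\Lambda=\frac{|1+z||2z-1|}6,\qquad B=\frac\chi{2|1-z|},\qquad q=\chi^3\Lambda\varepsilon.$$
Choose $\omega\sim2\varepsilon q/3$ so that $4\pi/\omega$ is a multiple of the order of $z$. For the first coordinate, use Lemma 3.3 with $k=1$ and $g_n=q$. It gives a multiplier $M_1$ with $\operatorname{Re}M_1\sim\varepsilon^2q^2/3$.

For the second coordinate, take $x_n^{(2)}=\xi z^n$ and $y_n^{(2)}=(2z-1)\xi z^n$, where $\xi=O(\varepsilon)$ is defined by
$$\frac{\varepsilon B(1-z^2)}{(2z-1)\xi}=\frac{3|1-z|^2}{\chi|2z-1|^2}.$$
Assign
$$p(x_n)=(0,Bz^n),\qquad p(y_n)=(-qe^{i\omega s_n},Bz^{n+2}),$$
$$P(x_n)=0,\qquad P(y_n)=\tfrac12\langle p(y_n)+p(x_{n+2}),y_n-x_{n+2}\rangle.$$
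Then (3) holds with $M=\operatorname{diag}(M_1,M_2)$, where
$$M_2=\frac{2(1-z)}{2z-1}+\frac{3|1-z|^2}{\chi|2z-1|^2},\qquad\operatorname{Re}M_2=\Big(\frac1\chi-1\Big)\frac{3|1-z|^2}{|2z-1|^2}>0.$$
Since $M_2$ does not depend on $\varepsilon$, the bifunction $\Theta_M$ has modulus $\operatorname{Re}M_1$ for small $\varepsilon$.

Label the points as in Step 5. The two points with a common label are $y_n$ and $x_{n+2}$. For them, the first term of (4) vanishes, and
$$\|y_n-x_{n+2}\|\ge|1-z|^2|\xi|=\chi^2\Lambda\varepsilon>q=\|p(y_n)-p(x_{n+2})\|.$$

Consider two points whose labels have cyclic distance $j/2>0$. Their distance $R$ is bounded below. The first term of (4) is $O(\varepsilon)(1+R)$, and their gradients differ by at most
$$\min\{\chi j/2,\,2B\}+O(\varepsilon)\le(\chi+o(1))R.$$
Thus (4) is strict for small $\varepsilon$. Lemma 3.2 gives
$$\liminf_{\varepsilon\to0}\varepsilon^{-4}\tau_\beta(\varepsilon)\ge\chi^6\Lambda^2/3.$$
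Let $\chi\to1$ and $\operatorname{Re}z\to1/8$. By (17), $\Lambda^2\to9/32$, which proves (iii). □

**Corollary 3.1.** *Let $\beta_n\equiv\beta\in(0,1)$. As $\varepsilon\to0$,*
$$\tau_\beta(\varepsilon)=\left(\frac{\operatorname{dist}\big(1,(1-\beta)\mathbb Z\big)^2}{2(1+\beta)}+o(1)\right)\varepsilon^2.$$
*The coefficient is largest at $\beta=1/3$, where it equals $1/24$. It vanishes exactly for $\beta=\frac12,\frac23,\frac34,\dots$, and for these values $\tau_\beta(\varepsilon)$ has order $\varepsilon^4$.*

**Proof.** Put $\theta=1-\beta$ and $m=\lfloor1/\theta\rfloor$. The function $w$ equals $(m+1)\theta$ on a fraction $1/\theta-m$ of each period, and equals $m\theta$ elsewhere. Hence $\Gamma=\operatorname{dist}(1,\theta\mathbb Z)$, while $4b=2(1+\beta)$. For $\beta\le1/3$ the coefficient is the increasing function $\beta^2/(2+2\beta)$. For $\beta>1/3$ we have $\Gamma\le\theta/2<1/3$, so the coefficient is below $1/24$. The rest follows from Theorem 3.3. □

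**Remark 3.2.** The positive threshold is caused by the averaging step. Let $D_K(z,x)=K(z)-K(x)-\langle K'(x),z-x\rangle$. By (2),
$$D_K(x^*,Sx)\le D_K(x^*,x)-t\|Sx-x^*\|^2.$$
The perturbation argument of Step 4 then gives convergence for every $t>0$ when $\beta_n\equiv0$ and $W_n=I$.

We have not determined $\tau_\beta(\varepsilon)$ exactly for fixed $\varepsilon$, nor the coefficient of $\varepsilon^4$ in Theorem 3.3(ii) beyond the case $\beta_n\equiv1/2$.
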